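# Accelerated proximal gradient algorithms under dependent errors: all proximal steps for the price of one

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the composite problem $\min f+g$ in $\mathbb R^d$, where $f$ is smooth and the proximal map of $g$ is not available. Inexact FISTA reaches accuracy $\epsilon$ with the optimal number $N=\mathcal O(\sqrt{LR^2/\epsilon})$ of gradients of $f$. It also solves $N$ subproblems, each of which costs a cutting-plane method about $d\log(1/\epsilon)$ subgradients of $g$. We prove that these two costs need not multiply. A deterministic polynomial-time algorithm uses $\mathcal O(N)$ gradients of $f$ and $\mathcal O(d\log(1/\epsilon))$ subgradients of $g$ in the whole run. At high accuracy, each oracle is thus called about as often as if the other term were absent. We obtain similar bounds for linear minimization oracles, stochastic gradients and finite sums. The proximal errors of the algorithm are not controlled one by one: they depend on the history and cancel in the sum. In contrast, FISTA with the usual independent tolerances needs $\Omega(Nd)$ subgradients, even if its inner solver remembers every previous answer.

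## 1 Introduction

A linear inverse problem is usually solved by minimizing a least squares term plus a regularizer that encodes what is known about the solution. This leads to the model

$$\min_{x\in\mathbb R^d}\{F(x)=f(x)+g(x)\},\tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz gradient and $g$ is convex. If a solution lies within distance $R$ of the starting point, FISTA [2] reaches accuracy $\epsilon$ in $N=\mathcal O(\sqrt{LR^2/\epsilon})$ iterations. Every iteration evaluates the proximal map of $g$. Outside a short list of regularizers, this is an optimization problem of its own.

Sun, Barrio, Jiang and Cheng [19] study FISTA when these subproblems are solved by an inner algorithm with *independent errors*, that is, to tolerances that do not refer to the history of the run. They also observe that the catalyst framework [10] is the case $f=0$. Independence makes the inner algorithm a black box, but it also means paying for $N$ separate solves. We ask whether this price belongs to problem (1.1) or only to the error model.

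The table lists, up to constants, the best general bounds that we know. Here $\ell$ is a logarithm of the relative accuracy, defined in (3.5).

| Method | Calls to $f$ | Calls to $g$ |
|---|---|---|
| Cutting planes applied to $F$ [13, 20] | $d\ell$ | $d\ell$ |
| Inexact FISTA [17, 19], cutting planes inside | $N$ | $Nd\ell$ |
| Gradient sliding [7], $g$ $\Lambda$-Lipschitz | $N$ | $N+\Lambda^2R^2/\epsilon^2$ |
| Conditional gradient sliding [8], linear minimization | $N$ | $N^2$ |
| **This paper**, subgradients or linear minimization | $N$ | $N+d\ell$ |

For example, let $N=d^{0.9}$ and $\Lambda R/\epsilon=d^4$. The earlier methods that use $\mathcal O(N)$ gradients have bounds of at least $d^{1.9}$ subgradients or $d^{1.8}$ linear minimizations. Ours is $\mathcal O(d\log d)$ in both cases.

There are three contributions. –1– We construct an inner solver whose accumulated error decreases by a fixed amount with almost every oracle call (Theorem 1). It follows that the optimal complexities for $f$ and for $g$ can be attained by a single algorithm (Theorem 2). –2– We extend the result to stochastic gradients and to the finite sums treated by the catalyst (Theorems 3 and 4). –3– We prove that FISTA with independent errors does need the product $Nd$ (Theorem 5).

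Section 2 presents the algorithm and the preliminaries. Section 3 proves the rates for deterministic and stochastic gradients, and Section 4 treats the catalyst problem. Section 5 contains the lower bound, and Section 6 concludes.

## 2 The algorithm and preliminaries

Let $Q_r(z,y)=\langle z-y,\nabla f(y)\rangle+\frac r2\|z-y\|^2+g(z)$ be the usual FISTA model. In the indexing of [19], inexact FISTA starts from $y^1=x^1$ and $t_0=1$, puts $t_{k+1}=\frac12(1+\sqrt{1+4t_k^2})$, and iterates

$$Q_r(x^{k+1},y^k)-\min_z Q_r(z,y^k)\le\varepsilon_k,\qquad y^{k+1}=x^{k+1}+\frac{t_k-1}{t_{k+1}}(x^{k+1}-x^k).\tag{2.1}$$

The rate $\mathcal O(1/k^2)$ is kept for $\varepsilon_k=k^{-\alpha}$ with $\alpha>4$ [17, 19]. Other criteria are studied in [21], convergence of the iterates in [16], and the total inner work under a growth condition in [9]. These analyses control each error separately.

The sliding methods [7, 8] and the framework of [4] separate the costs of two oracles by using gradient-type inner methods. Their bounds are polynomial in $1/\epsilon$ or in a condition number. The online method of [11] makes few separation calls per step, but its regret depends polynomially on the dimension and on the shape of the feasible set.

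Several of our ingredients have precedents. The geometry comes from the method of inscribed ellipsoids [20, 5]. The closest idea is in [3], where outer approximations are refined along a central path and the cuts are charged to a potential; that paper treats sums of nonsmooth terms with small supports. We accumulate linear terms as in dual averaging [15], average inner points as in [7], and recover primal points in the spirit of [12]. The outer iterations are those of [1, 6, 18]. The new element is inequality (3.2), which controls the errors and the number of calls together.

**Assumptions.** The norm is Euclidean and $\mathbb B$ is its closed unit ball. The function $f$ is convex with an $L$-Lipschitz gradient on $\mathbb R^d$. The function $g$ is proper, closed and convex, with $\operatorname{dom}g\subseteq R\mathbb B$. We know a number $V>0$ such that

$$|g|\le V\ \text{ on }\operatorname{dom}g,\qquad R\|\nabla f(0)\|+3LR^2\le V.$$

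It will enter the bounds only through a logarithm. We write $x^*$ for a minimizer of $F$.

A *separation call* to a convex function $h$ at $w=(x,t)$ either *accepts* $w$, confirming that $h(x)\le t$, or *rejects* it. In the second case it returns a closed half-space that contains $\operatorname{epi}h$ and does not have $w$ in its interior. We allow either of two oracles for $g$.

* **(A)** Separation calls to $g$. Here $\operatorname{dom}g$ contains a ball of known radius $\rho$ and unknown center.
* **(B)** Given $p$, the oracle returns a maximizer $c$ of $\langle p,\cdot\rangle-g$ and the value $g(c)$. No interior ball is needed, and we put $\rho=R$.

A value and a subgradient of $g$, or a hyperplane separating $x$ from the domain, provide one call of type (A). A finite-valued regularizer is covered by restricting it to a ball that contains a solution; then $\rho=R$. When $g$ is an indicator function, (B) is the linear minimization oracle of Frank–Wolfe methods.

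### 2.1 New algorithm

We say that a closed convex function $h$ has *type* $(R,\rho,M)$ if its domain lies in $R\mathbb B$ and contains a ball of radius $\rho$, and $|h|\le M$ on the domain. Put $P_0=[-R,R]^d\times[-M,3M]$. If $x_\circ$ is the center of the inner ball, then $P_0\cap\operatorname{epi}h$ contains the ellipsoid

$$E_\circ=w_\circ+B_\circ\mathbb B,\qquad w_\circ=(x_\circ,2M),\qquad B_\circ=\operatorname{diag}(\rho,\dots,\rho,M).$$

For a polytope $P$ with $E_\circ\subseteq P\subseteq P_0$ and a vector $\theta\in\mathbb R^{d+1}$, define

$$\phi_P(w)=\min\Big\{\ln\frac{2MR^d}{\det B}:\ B\succ0,\ w+B\mathbb B\subseteq P\Big\},$$

$$W(P,\theta)=\min_w\{\phi_P(w)+\langle\theta,w\rangle\},\qquad D_{P,\theta}(w)=\phi_P(w)+\langle\theta,w\rangle-W(P,\theta).$$

The constraint is convex in $(w,B)$, so $\phi_P$ is convex. It is finite on the interior of $P$ and tends to $+\infty$ at the boundary, so the minimum defining $W$ is attained. Hadamard's inequality gives $\phi_P\ge0$. Throughout, $\kappa=1/80$.

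The inner solver receives *requests* $(a,\gamma,v)$ with $a,\gamma>0$. A request asks for a substitute for $\operatorname{prox}_{\gamma h}(v)$, to be used with weight $a$.

> **Inner solver with memory**
>
> **Input:** $h$ of type $(R,\rho,M)$ and $\eta>0$.
>
> **State:** $P=P_0$ and $\theta=0$ initially. The state is kept between requests.
>
> **Request $(a,\gamma,v)$:** Put $q(x,t)=t+\|x-v\|^2/(2\gamma)$ and $b=a/\eta$. While $b>0$:
>
> 1. Find $w\in\operatorname{int}P$ and $\lambda\in[0,b]$ such that
> $$D_{P,\theta}(w)\le4\kappa,\qquad D_{P,\theta+\lambda\nabla q(w)}(w)\le\kappa,\qquad \big[\lambda=b\ \text{ or }\ D_{P,\theta}(w)\ge2\kappa\big].\tag{2.2}$$
> 2. Make a separation call at $w$. If $w$ is rejected, intersect $P$ with the returned half-space. If it is accepted, record $(w,\lambda)$, add $\lambda\nabla q(w)$ to $\theta$, and subtract $\lambda$ from $b$.
>
> **Answer:** $(p,s)$, where $p$ is the $\lambda$-weighted mean of the $x$-components recorded during this request, and $s=(v-p)/\gamma$.

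At all times $P\supseteq P_0\cap\operatorname{epi}h\supseteq E_\circ$. Step 1 does not use the oracle. We count operations in real arithmetic, including square roots and logarithms.

**Lemma 1.** *A pair satisfying (2.2) exists. It can be found deterministically with a number of operations polynomial in $d$, the number of half-spaces defining $P$, and $\ln(2+R+M+\rho^{-1}+M^{-1}+b+\gamma^{-1}+\|v\|+\|\theta\|)$.*

*Proof.* Write $D=D_{P,\theta}$ and define $\zeta$ by $2\sqrt\zeta\,(1+bdR^2/\gamma)=\kappa$. Then $5\zeta\le\kappa$. On the convex set of pairs $X=(w,B)$ with $B\succ0$ and $w+B\mathbb B\subseteq P$, let

$$J(X)=\ln(2MR^d/\det B)+\langle\theta,w\rangle-W(P,\theta),$$

so that $D(w)=\min_BJ(w,B)$. This set is bounded and is given by explicit convex constraints. It contains the ball of radius $\min(\rho,M)/8$ about $(w_\circ,B_\circ/2)$, on which $J+\lambda q$ exceeds its minimum by a polynomially bounded amount. For any $\lambda\in[0,b]$, the ellipsoid method [13] therefore finds a $\zeta$-minimizer of $J+\lambda q$ at the stated cost. With $\lambda=0$ it gives $W(P,\theta)$ to within $\zeta$. Let $\tilde J$ be $J$ computed with this value.

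If the point found for $\lambda=b$ has $\tilde J\le3\kappa$, take it. Otherwise, note that the point found for $\lambda=0$ has $\tilde J\le 3\kappa$, and bisect on $\lambda$. We obtain $\lambda_0<\lambda_1$ such that $(\lambda_1-\lambda_0)q$ varies by at most $\zeta$ on $P_0$, with corresponding points satisfying $\tilde J(X_0)\le3\kappa<\tilde J(X_1)$. Both are $2\zeta$-minimizers for $\lambda=\lambda_0$.

Let $X=(w,B)$ be the convex combination of $X_0,X_1$ for which the same combination of the two values of $\tilde J$ equals $3\kappa$. It is also a $2\zeta$-minimizer. The Jensen gaps of $J$ and $\lambda q$ are nonnegative and sum to at most $2\zeta$, and $0\le J(X)-D(w)\le2\zeta$. Hence $|D(w)-3\kappa|\le5\zeta$.

In both cases the first and third conditions in (2.2) hold, and $w$ is a $2\zeta$-minimizer of $D+\lambda q$. Compare $w$ with $w+\sqrt\zeta(w'-w)$ for any $w'\in\operatorname{int}P$. Convexity of $D$ gives

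$$D(w)+\lambda\langle\nabla q(w),w\rangle\le D(w')+\lambda\langle\nabla q(w),w'\rangle+2\sqrt\zeta\,(1+bdR^2/\gamma).$$

This is the second condition. □

With oracle (A) we run the solver on $h=g$, which has type $(R,\rho,V)$. With oracle (B) we run it on the conjugate $g^*$ restricted to the ball of radius $R'=2V/R$, which has type $(R',R',3V)$.

In case (B), a separation call at $(p,t)$ with $\|p\|>R'$ is answered by a half-space containing $R'\mathbb B\times\mathbb R$. Otherwise one call to (B) gives $c$ and $g^*(p)=\langle p,c\rangle-g(c)$. If $t<g^*(p)$, we return $\{(p',t'):t'\ge\langle p',c\rangle-g(c)\}$.

> **Outer algorithm**
>
> **Input:** positive weights $a_1,\dots,a_N$ with sum $A$.
>
> **Step 0:** Put $z^0=0$ and
> $$\tau=\frac{R^2}{4R^2+13AV},\qquad S=N+(d+1)\ln\frac{2R}{\tau\rho},\qquad\eta=\frac{R^2}{S}.\tag{2.3}$$
>
> **Step $k$ $(1\le k\le N)$:** Choose a vector $G^k$ and put $v^k=z^{k-1}-a_kG^k$. In case (A), request $(a_k,a_k,v^k)$ and call the answer $(z^k,s^k)$. In case (B), request $(a_k,1/a_k,v^k/a_k)$ and call the answer $(s^k,z^k)$.
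>
> **Output:** Let $\bar z=A^{-1}\sum_ka_kz^k$. In case (A), return $\hat x=\bar z$. In case (B), let $c_j$ be the points returned by the oracle. Return $\hat x=\sum_j\mu_jc_j$, where $\mu$ minimizes over the simplex, to within $R^2/(2A)$, the function
> $$\sum\nolimits_j\mu_jg(c_j)+R'\Big\|\bar z-\sum\nolimits_j\mu_jc_j\Big\|.\tag{2.4}$$

In both cases

$$z^k=z^{k-1}-a_k(G^k+s^k).\tag{2.5}$$

The vectors $G^k$ will be gradients or gradient estimates.

### 2.2 Preliminaries

The next lemma is a form of the volume inequality behind the method of inscribed ellipsoids [20, 5]. We need the new center to be exactly the midpoint, because the inequality then survives the addition of any linear term.

**Lemma 2.** *Let $E,E'$ be full-dimensional ellipsoids with centers $w,w'$, and suppose that $w\notin\operatorname{int}E'$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid $E''$ with center $(w+w')/2$ and*

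$$\operatorname{vol}(E'')^2\ge\tfrac{16}{15}\operatorname{vol}(E)\operatorname{vol}(E').$$

*Proof.* The statement is affine invariant. Map $E'$ to a unit ball and rotate so that $E$ has semiaxes $\beta_i$ along the coordinate axes. Multiply the $i$-th coordinate by $2/(1+\beta_i)$ and move the midpoint to the origin. Then

$$E=p+(I+H)\mathbb B,\qquad E'=-p+(I-H)\mathbb B,$$

with $H$ diagonal and $\|H\|<1$. The hypothesis says that $2p=(I-H)v$ with $\|v\|\ge1$. In units of $\operatorname{vol}(\mathbb B)^2$, the product of the two volumes is $\det(I-H^2)$.

At a unit vector $\xi$, the support function of the convex hull is

$$\max_\pm\{\pm\langle p,\xi\rangle+\|(I\pm H)\xi\|\}\ \ge\ 1+|\langle p,\xi\rangle+\langle H\xi,\xi\rangle|.\tag{2.6}$$

So the hull contains $\mathbb B$. If $\|H\|\ge1/4$, then $\det(I-H^2)\le15/16$, and we take $E''=\mathbb B$.

Let $\|H\|<1/4$. Since $(x+y)^2\ge x^2/2-y^2$ for real $x,y$, the square of (2.6) is at least

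$$1+\tfrac12\langle p,\xi\rangle^2-\|H\xi\|^2=\langle Y\xi,\xi\rangle,\qquad Y=I-H^2+\tfrac12pp^\top.$$

Hence the hull contains $E''=Y^{1/2}\mathbb B$. Finally,

$$\frac{\det Y}{\det(I-H^2)}=1+\frac18\sum_i\frac{1-H_{ii}}{1+H_{ii}}v_i^2\ge1+\frac3{40}>\frac{16}{15}.\qquad\square$$

We also need a standard consequence of smoothness. Write $\Delta_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0$.

**Lemma 3.** *Let $c\ge0$, $a>0$, $y=\frac{cx+az}{c+a}$ and $x'=\frac{cx+az'}{c+a}$. Then*

$$(c+a)f(x')\le c\,[f(x)-\Delta_f(x,y)]+a\,[f(x^*)+\langle\nabla f(y),z'-x^*\rangle]+\frac{La^2}{2(c+a)}\|z'-z\|^2.$$

*Proof.* Bound $f(x')$ by the tangent of $f$ at $y$ plus $\frac L2\|x'-y\|^2$. The tangent is affine. Its value at $x$ is the first bracket, and by convexity its value at $z'$ is at most the second. □

## 3 Convergence rates and total cost of the new algorithm

We first analyze the inner solver. Its potential is

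$$\Pi=W(P,\theta)-\sum\lambda\langle\nabla q(w),w\rangle,\tag{3.1}$$

where the sum runs over all pairs recorded so far, each with the function $q$ of its own request. Initially $\Pi\ge0$.

**Lemma 4.** *A call that completes a request lowers $\Pi$ by at most $\kappa$. Every other call raises $\Pi$ by at least $\kappa$. Every request is completed after finitely many calls.*

*Proof.* If $w$ is accepted, the second condition in (2.2) reads

$$W(P,\theta+\lambda\nabla q(w))\ge W(P,\theta)+\lambda\langle\nabla q(w),w\rangle+D_{P,\theta}(w)-\kappa.$$

So $\Pi$ changes by at least $D_{P,\theta}(w)-\kappa$. This is always at least $-\kappa$, and it is at least $\kappa$ when $\lambda<b$.

Suppose that $w$ is rejected. Let $P'$ be the new polytope and let $w'$ attain $W(P',\theta)$. Take ellipsoids $E\subseteq P$ and $E'\subseteq P'$ attaining $\phi_P(w)$ and $\phi_{P'}(w')$. Both lie in $P$, and $w\notin\operatorname{int}E'$. Lemma 2 and $\ln\frac{16}{15}\ge\frac1{16}=5\kappa$ give

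$$2W(P,\theta)\le2\phi_P\Big(\frac{w+w'}2\Big)+\langle\theta,w+w'\rangle\le W(P,\theta)+D_{P,\theta}(w)+W(P',\theta)-5\kappa.$$

As $D_{P,\theta}(w)\le4\kappa$, we obtain $W(P',\theta)\ge W(P,\theta)+\kappa$.

During a request, the total recorded weight is bounded and all points lie in $P_0$. Hence $\theta$ and the sum in (3.1) stay bounded. Since $E_\circ\subseteq P$, the value $W(P,\theta)$ is bounded above. Thus $\Pi$ is bounded above and the request ends. □

**Theorem 1.** *Let $h$ have type $(R,\rho,M)$. Suppose that the solver gives answers $(p_k,s_k)$ to $N$ adaptively chosen requests with weights $a_k$, using $T$ calls in total, and let $A=\sum_k a_k$. Let $(u,t)$ be any point of the final polytope with $\|u\|\le R$; in particular, $t=h(u)$ is allowed for $u\in\operatorname{dom}h$. Then for every $\tau\in(0,1]$,*

$$\begin{aligned}&\sum_{k=1}^Na_k\big[h(p_k)+\langle s_k,u-p_k\rangle-t\big]+\eta\kappa T\\&\qquad\le\eta\Big[N+(d+1)\ln\frac{2R}{\tau\rho}\Big]+\tau\Big[2R\Big\|\sum_{k=1}^Na_ks_k\Big\|+3MA\Big].\end{aligned}\tag{3.2}$$

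*Proof.* Each $\nabla q$ is affine, so the final state has $\eta\theta=\sum_ka_k(-s_k,1)$. Put $\bar w=(u,t)$. The final polytope contains the ellipsoid $(1-\tau)\bar w+\tau E_\circ$. Using it in the definition of $W$ gives

$$W(P,\theta)\le(d+1)\ln\frac{2R}{\tau\rho}+\langle\theta,\bar w\rangle+\tau\langle\theta,w_\circ-\bar w\rangle.$$

Lemma 4 gives $\Pi\ge\kappa(T-2N)\ge\kappa T-N$. Since $\theta=\sum\lambda\nabla q(w)$, it follows that

$$\sum\lambda\langle\nabla q(w),w-\bar w\rangle+\kappa T\le N+(d+1)\ln\frac{2R}{\tau\rho}+\tau\langle\theta,w_\circ-\bar w\rangle.$$

Multiply by $\eta$. As $\|x_\circ-u\|\le2R$ and $t\ge-M$, the right side is at most that of (3.2). On the left, a point $w$ with first component $x$, accepted during the request $(a_k,\gamma,v)$, satisfies

$$\langle\nabla q(w),w-\bar w\rangle\ge h(x)-t+\gamma^{-1}\langle x-v,x-u\rangle.$$

The right side is convex in $x$, and the weights $\eta\lambda$ of this request sum to $a_k$. Jensen's inequality gives the $k$-th term of (3.2). □

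For an exact proximal step we would have $s_k\in\partial h(p_k)$, and the $k$-th bracket in (3.2), with $t=h(u)$, would be nonpositive. So this bracket is the error of step $k$, and only the weighted sum of the errors is controlled. Moreover, a large $T$ forces this sum to be very negative. An outer algorithm would then produce a value below $\min F$, which is impossible. The next lemma turns this observation into a bound on $T$.

**Lemma 5.** *Let the weights be deterministic and the vectors $G^k$ square integrable. In case (A), assume also $\mathbb E\|G^k\|\le2V/R$. Suppose that*

$$A\,\mathbb E[f(\bar z)-f(x^*)]\le R^2+\mathbb E\sum_{k=1}^N\Big[a_k\langle G^k,z^k-x^*\rangle+\tfrac12\|z^k-z^{k-1}\|^2\Big].\tag{3.3}$$

*Then $\hat x\in\operatorname{dom}g$, $\ \mathbb E[F(\hat x)-\min F]\le4R^2/A$, and $\mathbb ET\le320S$.*

*Proof.* One of the sequences $z^k,s^k$ is bounded, so both are square integrable by (2.5). Put $\Sigma=\sum_ka_k\langle s^k,z^k-x^*\rangle$. By (2.5),

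$$a_k\langle G^k+s^k,z^k-x^*\rangle+\tfrac12\|z^k-z^{k-1}\|^2=\tfrac12\|z^{k-1}-x^*\|^2-\tfrac12\|z^k-x^*\|^2.$$

Summing and using (3.3), we get

$$\mathbb E\big[A(f(\bar z)-f(x^*))+\Sigma\big]\le\tfrac32R^2.\tag{3.4}$$

*Case (A).* All $z^k$ with $k\ge1$ lie in $\operatorname{dom}g$. By (2.5), $\mathbb E\|\sum_ka_ks^k\|\le R+2AV/R$. Apply Theorem 1 at $(x^*,g(x^*))$. Convexity of $g$ and (2.3) give

$$\mathbb E\big[A(g(\bar z)-g(x^*))-\Sigma+\eta\kappa T\big]\le R^2+\tau(2R^2+7AV)\le2R^2.$$

*Case (B).* Let $\hat h(p)=\max_j\{\langle p,c_j\rangle-g(c_j)\}$. For $\|p\|\le R'$, the point $(p,\hat h(p))$ lies in the initial box and in every returned half-space. Apply Theorem 1 at this point and use $g^*(s^k)\ge\langle s^k,x^*\rangle-g(x^*)$. This gives

$$A\big[\langle\bar z,p\rangle-\hat h(p)-g(x^*)\big]-\Sigma+\eta\kappa T\le R^2+\tau A(2R'\|\bar z\|+9V).$$

By the minimax theorem, the maximum of $\langle\bar z,p\rangle-\hat h(p)$ over $\|p\|\le R'$ equals the minimum of (2.4). With $e=\|\bar z-\hat x\|$, it is therefore at least $g(\hat x)+R'e-R^2/(2A)$. Using $\|\bar z\|\le R+e$, $\tau\le1/4$ and $13\tau AV\le R^2$, we obtain

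$$A\big[g(\hat x)+\tfrac12R'e-g(x^*)\big]-\Sigma+\eta\kappa T\le\tfrac52R^2.$$

Also $f(\hat x)\le f(\bar z)+\frac12R'e$, because $f$ is convex and $\|\nabla f(\hat x)\|\le V/R=R'/2$.

In either case, adding (3.4) yields

$$A\,\mathbb E[F(\hat x)-\min F]+\eta\kappa\,\mathbb ET\le4R^2.$$

Both terms on the left are nonnegative, and $\eta\kappa=R^2/(80S)$. □

From now on $0<\epsilon\le V$ and

$$A=\frac{4R^2}{\epsilon},\qquad\ell=\ln\frac{2RV}{\rho\epsilon}.\tag{3.5}$$

Then $1/\tau\le56V/\epsilon$, and so $S\le N+14d\ell$.

### 3.1 Deterministic gradients

Put $x^0=0$, $A_0=0$ and

$$N=1+\big\lfloor\sqrt{32LR^2/\epsilon}\big\rfloor,\qquad a_k=\frac{2Ak}{N(N+1)},\qquad A_k=A_{k-1}+a_k,\tag{3.6}$$

$$y^k=\frac{A_{k-1}x^{k-1}+a_kz^{k-1}}{A_k},\qquad x^k=\frac{A_{k-1}x^{k-1}+a_kz^k}{A_k}.\tag{3.7}$$

We can now state the main result.

**Theorem 2.** *Use (3.6), (3.7) and $G^k=\nabla f(y^k)$. With either oracle, the algorithm returns $\hat x$ with $F(\hat x)-\min F\le\epsilon$ after*

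$$N\ \text{ gradients of }f\qquad\text{and at most}\qquad320(N+14d\ell)\ \text{ calls to }g.$$

*The number of other operations is polynomial in $d$, $N$ and $\ell$. With oracle (A), accuracy $\epsilon$ can consequently be reached with*

$$\mathcal O\big(\min\{1+\sqrt{LR^2/\epsilon},\ d\ell\}\big)\ \text{ evaluations of }(f,\nabla f)\qquad\text{and}\qquad\mathcal O(d\ell)\ \text{ calls to }g.\tag{3.8}$$

*Proof.* We have $La_k^2/A_k\le4LA/N^2\le1/2$. Lemma 3 gives

$$A_kf(x^k)\le A_{k-1}f(x^{k-1})+a_k\big[f(x^*)+\langle\nabla f(y^k),z^k-x^*\rangle\big]+\tfrac14\|z^k-z^{k-1}\|^2.\tag{3.9}$$

Summing proves (3.3), since $x^N=\bar z$. In case (A), $y^k\in R\mathbb B$, so $\|G^k\|\le V/R$. Lemma 5 gives the accuracy and the number of calls.

For the arithmetic cost, choose units in which $R=V=1$. By (2.5) and the Lipschitz continuity of $\nabla f$, the logarithms of all the data in Lemma 1 are polynomially bounded in $d,N,\ell$. Each call adds at most one half-space. Problem (2.4) is an explicit convex problem of polynomial size, which the ellipsoid method also solves.

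If $N\le d\ell$, this proves (3.8). Otherwise apply the first part to the pair $(0,F-f(0))$, with $2V$ in place of $V$ and with $N=1$. A separation call to $F-f(0)$ at $(x,t)$ costs one evaluation of $(f,\nabla f)$ and one call to $g$. Indeed, the affine bijection

$$(x',t')\mapsto\big(x',\ t'+f(0)-f(x)-\langle\nabla f(x),x'-x\rangle\big)$$

maps the epigraph of $F-f(0)$ into that of $g$. We call $g$ at the image of $(x,t)$ and pull back the answer. □

Let us compare (3.8) with the classical lower bounds for deterministic first-order methods on a ball [13], so that $\rho=R$. When $g$ is the indicator of the ball, $\Omega(\min\{d,\sqrt{LR^2/\epsilon}\})$ calls to $f$ are necessary. When $f=0$, $\Omega(d\ell)$ calls to $g$ are necessary as soon as $V/\epsilon$ exceeds a fixed power of $2d$.

In this range of accuracies, the count for $g$ in (3.8) is therefore optimal up to a constant. The same holds for the count for $f$ when $\sqrt{LR^2/\epsilon}\le d$, and otherwise it is optimal up to the factor $\ell$. In particular, keeping the accelerated number of gradients costs only a constant factor in calls to $g$.

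### 3.2 Stochastic gradients

Suppose now that at any point we can draw independent unbiased estimates of $\nabla f$ with variance at most $\sigma^2$. The estimates need not be bounded. Enlarge $V$ so that $\sigma R\le V$.

**Theorem 3.** *Use (3.6) and (3.7), and let $G^k$ be the mean of $m=1+\lfloor\sigma^2R^{-2}\sum_ka_k^2\rfloor$ estimates at $y^k$. With either oracle, $\mathbb E[F(\hat x)-\min F]\le\epsilon$. The algorithm draws at most $N+22\sigma^2R^2/\epsilon^2$ estimates, and the expected number of calls to $g$ is at most $320(N+14d\ell)$.*

*Proof.* Let $\xi^k=G^k-\nabla f(y^k)$. Young's inequality gives

$$\begin{aligned}a_k\langle\nabla f(y^k),z^k-x^*\rangle\le{}&a_k\langle G^k,z^k-x^*\rangle-a_k\langle\xi^k,z^{k-1}-x^*\rangle\\&+a_k^2\|\xi^k\|^2+\tfrac14\|z^k-z^{k-1}\|^2.\end{aligned}\tag{3.10}$$

All vectors are square integrable, by induction on $k$. The second term on the right has mean zero, and $\sum_ka_k^2\,\mathbb E\|\xi^k\|^2\le R^2$. Inserting (3.10) into (3.9) and summing proves (3.3). In case (A), $\mathbb E\|G^k\|\le V/R+\sigma\le2V/R$. So Lemma 5 applies. The number $Nm$ of estimates is bounded using $N\sum_ka_k^2\le\frac43A^2$. □

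This number of estimates has the same order as that of the optimal method with exact proximal steps [6]. The noise affects the bound on the calls to $g$ only through the logarithm.

## 4 Connection with the catalyst problem

The catalyst [10] is designed for (1.1) with $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i$ is convex with an $L$-Lipschitz gradient. The variance-reduced methods that it accelerates evaluate the proximal map of $g$ at every inner step. Computing each of these maps by cutting planes would multiply their cost by about $d\ell$. Here too the product can be replaced by a sum. We use the weights of Song, Jiang and Ma [18].

Take $a_1=\min\{1/L,A\}$ and $G^1=\nabla f(0)$. Then proceed in epochs of $n$ steps until the total weight is $A$. At the start of an epoch, let $c$ be the total weight so far and $\bar x$ the weighted mean of the points $z^k$ so far. Every step of the epoch uses

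$$a=\min\Big\{\sqrt{\frac{c}{2nL}},\ \frac{A-c}n\Big\},\qquad y^k=\frac{c\bar x+na\,z^{k-1}}{c+na},\qquad G^k=\nabla f(\bar x)+\nabla f_i(y^k)-\nabla f_i(\bar x),$$

where $a_k=a$ and $i$ is a fresh uniformly random index.

**Theorem 4.** *With either oracle, this algorithm gives $\mathbb E[F(\hat x)-\min F]\le\epsilon$. It evaluates $\mathcal O(N)$ gradients of the functions $f_i$ and makes $\mathcal O(N+d\ell)$ calls to $g$ in expectation, where*

$$N=\mathcal O\big(n\ln\ln(n+2)+\sqrt{nLR^2/\epsilon}\big).$$

*Proof.* Lemma 3 with $c=0$ gives

$$a_1[f(z^1)-f(x^*)]\le a_1\langle G^1,z^1-x^*\rangle+\tfrac12\|z^1-z^0\|^2.$$

Within an epoch, $\xi^k=G^k-\nabla f(y^k)$ has conditional mean zero. By [14, Theorem 2.1.5], $\|\nabla f_i(\bar x)-\nabla f_i(y^k)\|^2\le2L\Delta_{f_i}(\bar x,y^k)$. Hence

$$a^2\,\mathbb E\|\xi^k\|^2\le\frac cn\,\mathbb E\Delta_f(\bar x,y^k).$$

Put $\tilde x^k=(c\bar x+na\,z^k)/(c+na)$. Apply Lemma 3 with weights $c$ and $na$, and divide by $n$. The coefficient of $\|z^k-z^{k-1}\|^2$ is at most $1/4$. Together with (3.10), this gives

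$$\mathbb E\Big[\frac{c+na}nf(\tilde x^k)-\frac cnf(\bar x)-af(x^*)\Big]\le\mathbb E\Big[a\langle G^k,z^k-x^*\rangle+\tfrac12\|z^k-z^{k-1}\|^2\Big].$$

The next weighted mean is the average of the $n$ points $\tilde x^k$. By convexity of $f$, these inequalities telescope over the epochs to (3.3). In case (A), $\|G^k\|\le\|\nabla f(0)\|+3LR\le V/R$. So Lemma 5 applies.

It remains to count the epochs. Every epoch except possibly the last replaces $\beta=2Lc/n$ by $\beta+\sqrt\beta$. Starting from $2/n$, the value $1/2$ is reached in $\mathcal O(\ln\ln(n+2))$ epochs. After that, $\sqrt\beta$ increases by at least $1/3$ per epoch until $\beta$ reaches $2LA/n$. □

## 5 The price of independent errors

One might hope to obtain the same saving within scheme (2.1), by warm starts or by storing old cuts. We show that this is impossible. The example has $f=0$, so it also applies to the catalyst iteration.

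**Theorem 5.** *Fix $\alpha>4$. For all sufficiently large $N$ and all $d\ge3$, there is a family of functions $g$ of type $(R,\rho,1)$, with $R=\mathcal O_\alpha(1)$ and $1/\rho=\mathcal O_\alpha(N^2\sqrt d)$, with the following property. Run (2.1) with $f=0$, $r=1$, $x^1=0$ and $\varepsilon_k=k^{-\alpha}$. Use any deterministic inner solver, with unlimited memory, that meets these tolerances on the family using values and subgradients. Then for some $g$ in the family and some valid oracle answers, the first $N$ iterations make at least*

$$\frac N4\Big\lfloor\frac{d-1}2\Big\rfloor$$

*calls, and $F(x^k)-\min F\ge N^{-2}$ for all $k\le N+1$.*

*Proof.* We may assume $\alpha\le6$. Put

$$C_0=48+23\sum_{k\ge1}k^{1-\alpha/2},\quad C=\lceil2C_0\rceil+3,\quad\delta=\frac1{400N},\quad\beta=\frac{\delta^2}{4CN^2},\quad\rho=\sqrt{\frac\beta{64d}}.$$

*Step –1– (the family).* Write $x=(\omega,u)$ and take the domain $[-C,C]\times[-\rho,\rho]^{d-1}$. Let $\psi(\omega)=N^{-2}(\omega^2/(2C)-2\omega)$. For integers $j$ with $|j\delta|\le C$, its tangent at $j\delta$ is

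$$\psi_j(\omega)=\psi(\omega)-\frac{(\omega-j\delta)^2}{2CN^2}.$$

All these tangents have slopes in $[-3N^{-2},-N^{-2}]$. Fix two disjoint sets of $m=\lfloor(d-1)/2\rfloor$ coordinates of $u$. Let $I_j$ be the first set for even $j$ and the second for odd $j$. For signs $\chi_{ji}=\pm1$, define on the domain

$$e_j(u)=\max_{i\in I_j}\frac{1-\chi_{ji}u_i/\rho}2\in[0,1],\qquad g(\omega,u)=\max_j\{\psi_j(\omega)+\beta e_j(u)\}.$$

For large $N$, this function has type $(C+1,\rho,1)$.

If $\omega\in[j\delta,(j+1)\delta]$, only the indices $j$ and $j+1$ can attain the maximum. Indeed, the nearer one contributes at least $\psi(\omega)-\beta/2$, and any index other than these two contributes at most $\psi(\omega)-\beta$.

*Step –2– (the iterates visit many cells).* Let $\pi_k$ and $\nu_k$ be the first coordinates of $x^{k+1}-y^k$ and $x^{k+1}-x^k$. Put $c_k=t_{k-1}^2t_k$. Since $(k+1)/2\le t_k\le k+1$, we have $k^3/8\le c_k\le2k^3$. The identity $t_k^2-t_k=t_{k-1}^2$ and (2.1) give

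$$c_k\nu_k=\sum_{i\le k}c_i\pi_i.$$

Suppose that the first coordinates of $y^1,\dots,y^k$ lie in $[-2C_0,2C_0]$. Then the $i$-th exact proximal step increases the first coordinate by an amount in $[N^{-2},3N^{-2}]$. By strong convexity, $\pi_i$ differs from this amount by at most $\sqrt2\,i^{-\alpha/2}$. Hence

$$\frac k{64N^2}-23k^{1-\alpha/2}\le\nu_k\le\frac{48k}{N^2}+23k^{1-\alpha/2}.\tag{5.1}$$

For $k\le N$ this gives $\sum_{i\le k}|\nu_i|\le C_0$. So the first coordinate of $x^{k+1}$ lies in $[-C_0,C_0]$, and that of $y^{k+1}$ lies in $[-2C_0,2C_0]$. By induction, (5.1) holds for all $k\le N$.

Moving the first coordinate of an iterate to $C$ lowers $g$ by at least $N^{-2}$, which proves the claim on function values. Also, for large $N$, (5.1) gives $\nu_k\ge2\delta$ whenever $N/2\le k\le N$. For these $k$, let $j_k\delta$ be a grid point nearest to the first coordinate of $x^{k+1}$. The indices $j_k$ are distinct, and there are at least $N/2$ of them.

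*Step –3– (each visit solves a new problem).* Let $N/2\le k\le N$ and $x^{k+1}=(\omega,u)$. We claim that $e_{j_k}(u)<1/2$.

Suppose not. The two indices relevant at $\omega$ use disjoint coordinates, so we can change $u$ to make both of their functions $e_j$ vanish. This lowers $g$ by at least $\beta/2$. The $u$-coordinates of $y^k$ lie in $[-3\rho,3\rho]$, so the quadratic term of $Q_1$ increases by at most $8d\rho^2=\beta/8$. Since $\beta$ is of order $N^{-4}$ and $\alpha>4$, the net decrease $3\beta/8$ exceeds $\varepsilon_k$ for large $N$. This contradicts (2.1).

*Step –4– (the oracle).* We assign the signs as the run proceeds. Queries outside the domain are answered by one of its faces. At a query $(\omega,u)$ in the domain, consider each of the two relevant indices $j$. If some of its signs are unassigned, choose one with $|u_i|$ largest and set it so that $\chi_{ji}u_i\le0$. The maximum defining $g$ is then attained by an assigned affine piece, whatever the remaining signs are. Return its value and gradient.

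Each call assigns at most two signs, and every completion is consistent with all the answers. When $x^{k+1}$ is produced, all $m$ signs of $j_k$ must already be assigned. Otherwise some completion has $e_{j_k}(u)\ge1/2$, contrary to Step 3. So at least $mN/2$ signs are assigned, which takes at least $mN/4$ calls. □

Theorem 2 gives accuracy $N^{-2}/2$ on this family with $\mathcal O(N+d\ln(Nd))$ calls. The same bound holds if we add any convex $f$ with $L\le1$ and $\|\nabla f(0)\|\le1$, and then $\mathcal O(N)$ gradients are used.

## 6 Conclusion

The accelerated number of gradients for problem (1.1) does not require a tractable proximal map. The oracle cost of one cutting-plane solve, plus a constant number of calls per step, pays for all the proximal steps of a run. This holds for subgradient, separation and linear minimization oracles, and for exact, stochastic and variance-reduced gradients. FISTA with independent tolerances $k^{-\alpha}$, $\alpha>4$, cannot match this bound.

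These results concern oracle complexity. Each call requires determinant maximization, which takes polynomial time but is expensive in large dimension, and we make no claim of practical speed. We leave open whether the additive term $N$ in the number of calls to $g$ can also be removed in Theorems 3 and 4.
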